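# A Sharp Threshold for Condition-Number-Free ADMM on Stable Decompositions

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomly mixing the rows of a least squares problem before distributing them gives every worker a Hessian within a factor $1\pm\delta$ of the global one. We ask what ordinary consensus ADMM gains from this property when its scalar penalty may change between iterations. The answer changes abruptly at $\delta=1/\sqrt2$. Below this value, alternating two penalties gives a rate independent of the condition number $\kappa$, and we find the best such rate. At this value, $\Theta(\log\kappa)$ iterations are necessary and sufficient. Above it, a power of $\kappa$ is necessary, even for penalties chosen with full knowledge of the data. The exponent is always smaller than the fixed-penalty exponent $1/2$. It tends to $0$ at the threshold and to $1/2$ as $\delta\to1$. A suitable under-relaxation removes the threshold altogether.

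## 1. Introduction

Consensus ADMM (Boyd et al., 2011) solves a distributed problem by alternating local solves with an average of the local solutions. With the best fixed penalty, its worst-case iteration count grows like $\sqrt\kappa$. Candès, Jiang and Pilanci propose two changes to remove this dependence for least squares. They distribute the data through a *$\delta$-stable decomposition of the identity*, and they replace ADMM by a dual ascent method, RDMM, whose update involves the global Hessian. They motivate the second change by remarking that a naive run of ADMM on the mixed data remains sensitive to conditioning. The price is an exchange of $N\times d$ matrices in every iteration, for $N$ workers and $d$ variables.

In this paper, we ask whether the second change is needed. We leave the ADMM updates as they are and allow only the scalar penalty to vary. The optimal number of iterations, at a fixed small accuracy, is as follows.

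| Stability | Iterations with the best penalty schedule |
|---|---|
| $\delta<1/\sqrt2$ | independent of $\kappa$ |
| $\delta=1/\sqrt2$ | $\Theta(\log\kappa)$ |
| $1/\sqrt2<\delta<1$ | between $\kappa^{\gamma_-}$ and $\kappa^{\gamma_+}$, with $0<\gamma_-\le\gamma_+<1/2$ |

The first row covers the small-$\delta$ regime for which RDMM was designed, and it uses only vectors of length $d$. It follows from a short observation. Most of our work concerns the other two rows, where the local Hessians need not commute and all schedules must be considered.

## 2. Related Work

Tight fixed-penalty rates for ADMM are due to Nishihara et al. (2015) and Giselsson (2015). Zhu & Ye (2022) show that, for large fixed penalties, identical local Hessians are the *worst* case for distributed ADMM. Adaptive penalties are studied by He et al. (2000) and Lorenz & Tran-Dinh (2018), among others. Their guarantees concern convergence rather than an improved dependence on $\kappa$. Zhang & White (2016) go below $\sqrt\kappa$, under additional assumptions, by running GMRES on top of ADMM.

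Other methods are known to exploit similar Hessians, notably DANE (Shamir et al., 2014), DiSCO (Zhang & Xiao, 2015) and GIANT (Wang et al., 2018). Shamir et al. present this ability as a distinction between DANE and ADMM. We observe that a unit DANE step is the limit of two ADMM steps. The limiting iteration below the threshold is therefore theirs. Our contribution there is its realization by ADMM and its optimality among schedules.

Parameter cycles go back to Peaceman & Rachford (1955), and their classical analysis requires commuting matrices (Birkhoff & Varga, 1959). In domain decomposition, Douglas & Huang (1997) cycle Robin parameters on model problems, and Chen et al. (2014) obtain a mesh-independent rate from two widely separated parameters and relaxation. Our recursive schedules borrow the pattern of multigrid W-cycles (Hackbusch, 1985) and the idea of rare long steps (Altschuler & Parrilo, 2023). To our knowledge, the threshold and the bounds at and above it are new.

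## 3. Fixed-Penalty Lower Bound

Let $f=\frac1N\sum_{i=1}^Nf_i$, where $f_i$ is quadratic with Hessian $H_i\succ0$. Write $H=\frac1N\sum_iH_i$ and let $x^*$ minimize $f$. Starting from $z^0=0$ and $\lambda_i^0=0$, consensus ADMM performs

$$
\begin{aligned}
x_i^{k}&=\arg\min_x\ f_i(x)+x^\top\lambda_i^{k-1}+\tfrac{\rho_k}{2}\|x-z^{k-1}\|^2,\\
z^{k}&=z^{k-1}+\omega(\bar x^{k}-z^{k-1}),\\
\lambda_i^{k}&=\lambda_i^{k-1}+\omega\rho_k(x_i^{k}-\bar x^{k}),
\end{aligned}\tag{1}
$$

where $\bar x^k$ is the average of the $x_i^k$. The relaxation parameter is $\omega=1$ except in Theorem 4. We track the suboptimality and the duality gap,

$$
\Delta_k=f(z^k)-f(x^*),\qquad
\mathcal G_k=f(z^k)-\frac1N\sum_i\min_x\{f_i(x)+x^\top\lambda_i^k\}\ \ge\ \Delta_k .
$$

Suppose that mixing is perfect, so that $H_i=H$ for all $i$. Along an eigenvector of $H$ with eigenvalue $h$, one step multiplies the error in $z$ by $\rho/(\rho+h)$ and the error in $\lambda$ by $h/(\rho+h)$. If both $1$ and $\kappa$ are eigenvalues, some multiplier is at least $1-1/(1+\sqrt\kappa)$. No fixed penalty escapes $\sqrt\kappa$.

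The example also suggests a remedy. A very small penalty removes the primal error for all $h$ at once, and a very large penalty does the same for the dual error.

## 4. ADMM For Stable Decompositions

### 4.1. Randomized Preprocessing

Let $f(x)=\frac12\|Ax-b\|^2$ with $A\in\mathbb R^{n\times d}$. Worker $i$ holds $(S_iA,S_ib)$ and uses $f_i(x)=\frac N2\|S_i(Ax-b)\|^2$. Thus $H_i=NA^\top S_i^\top S_iA$.

**Definition 1** (Candès, Jiang and Pilanci). The matrices $\{S_i\}$ are a *$\delta$-stable decomposition of the identity* if $\sum_iS_i^\top S_i=I$ and, with $H=A^\top A$,
$$(1-\delta)H\preceq H_i\preceq(1+\delta)H\qquad\text{for all }i.$$

We have made the normalizing factor $N$ explicit. Randomly chosen row blocks of a randomized Hadamard transform are the standard example.

Fix $N\ge2$ and $0<\delta<1$. Let $\mathcal I(\delta,\kappa)$ be the set of all $\delta$-stable instances, of any size, with $I\preceq H\preceq\kappa I$. Throughout,

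$$\tau=\frac{\delta^2}{1-\delta^2},\qquad \chi=1+\tau=\frac1{1-\delta^2},$$

so that $\delta=1/\sqrt2$ corresponds to $\tau=1$.

Let $k^\star(\delta,\kappa,\epsilon)$ be the least $k$ for which some $\rho_1,\dots,\rho_k\in(0,\infty)$ give $\Delta_k\le\epsilon\,\mathcal G_0$ on all of $\mathcal I(\delta,\kappa)$. Note that $\mathcal G_0\le\frac12\|b\|^2$.

**Theorem 1** (Sharp Threshold). *Fix $0<\epsilon\le(1-\delta^2)/16$. As $\kappa\to\infty$, we have $k^\star=O(1)$ if $\delta<1/\sqrt2$, and $k^\star=\Theta(\log\kappa)$ if $\delta=1/\sqrt2$. If $\delta>1/\sqrt2$, then*
$$\Omega(\kappa^{\gamma_-(\delta)})\le k^\star\le O(\kappa^{\gamma_+(\delta)})\qquad\text{with }0<\gamma_-\le\gamma_+<\tfrac12 .$$
*Both exponents tend to $0$ as $\delta\downarrow1/\sqrt2$ and to $1/2$ as $\delta\uparrow1$.*

This is an immediate consequence of the quantitative Theorems 3, 5 and 6 below.

### 4.2. Alternating Penalties

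The analysis starts from Spingarn's (1983) partial inverse form of (1), written in coordinates adapted to the duality gap. Constants $C_\delta$ depend only on $\delta$.

**Proposition 2** (Normal Form). *For each instance in $\mathcal I(\delta,\kappa)$ there are matrices $K,P,Q$ with*
$$\|K\|^2\le\tau,\qquad \chi^{-1}I\preceq P\preceq\kappa I,\qquad (1-\delta)I\preceq Q^{-1}\preceq2\kappa I,$$
*and linear coordinates $w=(p,q)$ for the primal and dual errors, in which a step of (1) is $(1-\omega)I+\omega T_\rho$. Here*

$$
T_\rho=(I+D_\rho M)^{-1},\qquad
D_\rho=\begin{bmatrix}\rho^{-1}P&0\\0&\rho Q\end{bmatrix},\qquad
M=\begin{bmatrix}I&K\\-K^\top&I\end{bmatrix}.\tag{2}
$$

*Moreover, $\Delta=\frac12p^\top(I+KK^\top)p$ and $\frac12\|w\|^2\le\mathcal G=\frac12\|Mw\|^2\le\frac\chi2\|w\|^2$. The maps $T_0(p,q)=(-Kq,q)$ and $T_\infty(p,q)=(p,K^\top p)$ satisfy*

$$
\|I-T_\rho\|\le\sqrt\chi,\qquad \|T_\rho-T_0\|\le C_\delta\,\rho,\qquad \|T_\rho-T_\infty\|\le C_\delta\,\kappa/\rho.\tag{3}
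$$

By (3), a finite schedule that uses the limiting penalties $0$ and $\infty$ can be approximated by one with ordinary penalties, uniformly over $\mathcal I(\delta,\kappa)$. The simplest choice is to alternate.

---
**Algorithm 1** ADMM with Alternating Penalties ($N$ Workers)

**Input:** data $\{S_iA,S_ib\}_{i=1}^N$, a small $\sigma>0$

**for** $k=1,2,\dots$ **do** step (1) with $\rho_k=\kappa/\sigma$ for odd $k$ and $\rho_k=\sigma$ for even $k$

**Output:** $z^k$

---

**Theorem 3** (Alternating Penalties). *For even $k$, Algorithm 1 satisfies*
$$\Delta_k\le C_\delta(\tau+C_\delta\sigma)^k\,\mathcal G_0 .$$
*In the limit $\sigma\to0$, it satisfies $\Delta_k\le\tau^k\Delta_0$.*

Each worker caches two factorizations, and each iteration needs one average of $d$-vectors. Crude bounds on the spectrum suffice, since overestimating $\kappa$ does not affect the rate. For small $\delta$, the factor $\tau\approx\delta^2$ agrees with the factor stated for RDMM.

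### 4.3. Under-Relaxation

When $\tau>1$, each extreme step can amplify the error that it transfers. Damping prevents this, by the calculation behind Young's (1954) theory of successive relaxation.

**Theorem 4** (Under-Relaxed ADMM). *For any $0<\delta<1$, let*
$$\omega=\frac2{1+\sqrt\chi},\qquad \nu=1-\omega=\Big(\frac{\delta}{1+\sqrt{1-\delta^2}}\Big)^2 .$$
*For every $\nu'>\nu$ there are $\sigma,C>0$, depending only on $\delta$ and $\nu'$, such that Algorithm 1 with this $\omega$ satisfies $\mathcal G_k\le C(\nu')^k\mathcal G_0$ for all $k$.*

The factor $\nu$ is always smaller than $\delta^2$, and is about $\delta^2/4$ for small $\delta$. It equals the classical bound for conjugate gradients preconditioned by one local Hessian.

## 5. ADMM With Arbitrary Penalties

We return to $\omega=1$.

### 5.1. Lower Bounds

Our hard instances couple a primal direction with a dual direction of very different curvature. On the resulting invariant plane, $T_\rho$ is a scalar multiple of a convex combination of $I$, $T_0$ and $T_\infty$. A schedule therefore defines a random word in the letters $0$ and $\infty$, and the error is governed by

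$$\mathbb E\,(-t)^{\mathcal R},\qquad 0\le t\le\tau,$$

where $\mathcal R$ counts the runs of zeros. For $t\ge1$, this can be small only through cancellation, which requires $\mathcal R$ to fluctuate. Its variance is controlled by the growth of its mean from one curvature scale to the next. For $\tau>1$, this forces the mean to grow geometrically across scales.

**Theorem 5** (Lower Bounds for All Schedules). *Let $\kappa\ge9$.*

*(a) If $\tau\le1$ and $k\le\tau\log\kappa/56$, there is an instance in $\mathcal I(\delta,\kappa)$ on which every penalty sequence has $\Delta_k\ge\frac12\tau^{k+1}\Delta_0$.*

*(b) If $\tau>1$, put $\eta=\min(\tau-1,1)$ and $\gamma_0=\eta/(300\log(2/\eta))$. For $k\le(\kappa^{\gamma_0}-1)/(4\eta)$, there is an instance in $\mathcal I(\delta,\kappa)$ on which every penalty sequence has $\Delta_k\ge\frac12\Delta_0$.*

*These instances satisfy $0<\mathcal G_0\le\chi\Delta_0$.*

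*(c) For every $\gamma'<1/2$, all $\delta$ sufficiently close to $1$, and $\epsilon\le1/(16\chi)$, we have $k^\star=\Omega(\kappa^{\gamma'})$.*

Part (a) shows that $\tau$ is the best contraction factor that holds uniformly in $\kappa$. In (a) and (b), the instance is chosen before the penalties. These bounds therefore also apply to residual balancing and to every other adaptive rule for a common scalar penalty.

### 5.2. Multiscale Schedules

**Theorem 6** (Schedules at and above the Threshold). *Let $\kappa\ge2$ and $\epsilon\le1/2$.*

*(a) If $\tau=1+\eta$ with $0\le\eta\le1/18$, then $k^\star\le C\kappa^{36\eta}\log\kappa\,\log(1/\epsilon)$ for an absolute constant $C$.*

*(b) For every $\delta<1$ there is $\gamma(\delta)<1/2$ such that $k^\star\le C_\delta\,\kappa^{\gamma(\delta)}\log(1/\epsilon)$.*

The schedule in (a) interleaves very large penalties with a geometric sweep, and periodically appends its own reversal. The schedule in (b) starts from $\rho=\sqrt\kappa$ and inserts rare pairs of penalties $r\sqrt\kappa$ and $\sqrt\kappa/r$. Near the threshold, the lower and upper exponents differ by a factor $O(\log(1/\eta))$.

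## 6. Discussion

On a stable decomposition, a varying penalty always improves on the exponent $1/2$. It removes the condition number exactly when $\delta<1/\sqrt2$. The obstruction beyond that point is specific to the standard unrelaxed method, as Theorem 4 shows.

Two questions remain open. We have not determined the exact exponent between its two limits. Also, our lower bounds range over all stable decompositions, so they leave room for a random decomposition with $\delta>1/\sqrt2$ to behave better than its stability constant predicts.

## References

Altschuler, J. M. and Parrilo, P. A. Acceleration by stepsize hedging I: Multi-step descent and the silver stepsize schedule. arXiv:2309.07879, 2023.

Birkhoff, G. and Varga, R. S. Implicit alternating direction methods. *Trans. Amer. Math. Soc.*, 92, 1959.

Boas, R. P. *Entire Functions*. Academic Press, 1954.

Boyd, S., Parikh, N., Chu, E., Peleato, B., and Eckstein, J. Distributed optimization and statistical learning via the alternating direction method of multipliers. *Found. Trends Mach. Learn.*, 3(1), 2011.

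Candès, E., Jiang, Q., and Pilanci, M. Randomized alternating direction methods for efficient distributed optimization. Manuscript.

Chen, W., Xu, X., and Zhang, S. On the optimal convergence rate of a Robin-Robin domain decomposition method. *J. Comput. Math.*, 32(4), 2014.

Douglas, J. and Huang, C.-S. An accelerated domain decomposition procedure based on Robin transmission conditions. *BIT*, 37, 1997.

Giselsson, P. Tight linear convergence rate bounds for Douglas-Rachford splitting and ADMM. arXiv:1503.00887, 2015.

Hackbusch, W. *Multi-Grid Methods and Applications*. Springer, 1985.

He, B. S., Yang, H., and Wang, S. L. Alternating direction method with self-adaptive penalty parameters for monotone variational inequalities. *J. Optim. Theory Appl.*, 106, 2000.

Le Roux, M.-N. Semidiscretization in time for parabolic problems. *Math. Comp.*, 33, 1979.

Lorenz, D. A. and Tran-Dinh, Q. Non-stationary Douglas-Rachford and alternating direction method of multipliers: adaptive stepsizes and convergence. arXiv:1801.03765, 2018.

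Nishihara, R., Lessard, L., Recht, B., Packard, A., and Jordan, M. I. A general analysis of the convergence of ADMM. In *ICML*, 2015.

Pazy, A. *Semigroups of Linear Operators and Applications to Partial Differential Equations*. Springer, 1983.

Peaceman, D. W. and Rachford, H. H. The numerical solution of parabolic and elliptic differential equations. *J. SIAM*, 3, 1955.

Russo, L. On the critical percolation probabilities. *Z. Wahrsch. Verw. Gebiete*, 56, 1981.

Shamir, O., Srebro, N., and Zhang, T. Communication-efficient distributed optimization using an approximate Newton-type method. In *ICML*, 2014.

Spingarn, J. E. Partial inverse of a monotone operator. *Appl. Math. Optim.*, 10, 1983.

Steele, J. M. An Efron-Stein inequality for nonsymmetric statistics. *Ann. Statist.*, 14, 1986.

Wang, S., Roosta-Khorasani, F., Xu, P., and Mahoney, M. W. GIANT: Globally improved approximate Newton method for distributed optimization. In *NeurIPS*, 2018.

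Young, D. Iterative methods for solving partial difference equations of elliptic type. *Trans. Amer. Math. Soc.*, 76, 1954.

Zhang, R. Y. and White, J. K. GMRES-accelerated ADMM for quadratic objectives. arXiv:1601.06200, 2016.

Zhang, Y. and Xiao, L. DiSCO: Distributed optimization for self-concordant empirical loss. In *ICML*, 2015.

Zhu, M. and Ye, Y. How a small amount of data sharing benefits distributed optimization and learning. arXiv:2208.09735, 2022.

## A. Missing Proofs

### A.1. Proof of Proposition 2

Give $(\mathbb R^d)^N$ the inner product $\frac1N\sum_ix_i^\top y_i$, and identify the consensus subspace $\mathcal V$ with $\mathbb R^d$. Relative to $\mathcal V\oplus\mathcal V^\perp$, write

$$
\mathbf H=\operatorname{diag}(H_i)=\begin{bmatrix}H&F\\F^\top&Q^{-1}\end{bmatrix},\qquad
P=H-FQF^\top,\qquad K=P^{-1/2}FQ^{1/2}.
$$

Then $H=P^{1/2}(I+KK^\top)P^{1/2}$. By block inversion, the diagonal blocks of $\mathbf H^{-1}$ are $P^{-1}=\frac1N\sum_iH_i^{-1}$ and $Q^{1/2}(I+K^\top K)Q^{1/2}$.

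On $[1-\delta,1+\delta]$ we have $1/s\le\chi(2-s)$. Applying this to $H^{-1/2}H_iH^{-1/2}$ and averaging gives $P^{-1}\preceq\chi H^{-1}$. Hence $H/\chi\preceq P\preceq H$ and $\|K\|^2\le\tau$. The bounds on $Q^{-1}$ hold because it is a compression of $\mathbf H$.

Let $\lambda_i^*=-\nabla f_i(x^*)$, $e=z-x^*$ and $\mu=\lambda^*-\lambda\in\mathcal V^\perp$. Set $p=P^{1/2}e$ and $q=Q^{1/2}\mu$. Completing squares gives
$$\Delta=\tfrac12e^\top He,\qquad \mathcal G-\Delta=\tfrac12\langle\mu,\mathbf H^{-1}\mu\rangle .$$
The stated formulas follow from $M^\top M=\operatorname{diag}(I+KK^\top,I+K^\top K)$.

For $\omega=1$, the local errors $\xi=(x_i-x^*)_i$ satisfy

$$(\mathbf H+\rho I)\xi=\rho e+\mu.\tag{4}$$

In block form, $\xi=(e^+,y)$ and $\mu^+=\mu-\rho y$. The second block of (4) gives $y=Q(\mu^+-F^\top e^+)$. Eliminating $y$, we obtain

$$p-p^+=\rho^{-1}P(p^++Kq^+),\qquad q-q^+=\rho Q(q^+-K^\top p^+).\tag{5}$$

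This is (2). A general $\omega$ multiplies both increments by $\omega$.

Finally, $(D_\rho^{-1}+M)(w-w^+)=Mw$, and the symmetric part of $M$ is $I$. Taking the inner product with $w-w^+$ gives $\|w-w^+\|\le\|Mw\|\le\sqrt\chi\|w\|$. By (5), the vectors $p^++Kq^+$ and $q-q^+$ then have norm at most $C_\delta\rho\|w\|$. Likewise, $p-p^+$ and $q^+-K^\top p^+$ have norm at most $C_\delta(\kappa/\rho)\|w\|$. This proves (3). ∎

### A.2. Proofs of Theorems 3 and 4

We have $T_0T_\infty(p,q)=(-KK^\top p,K^\top p)$, which gives the limiting bound in Theorem 3. In the norm $\max(\|p\|,\sqrt\tau\|q\|)$, this map has norm at most $\tau$. By (3), $T_\sigma T_{\kappa/\sigma}$ has norm at most $\tau+C_\delta\sigma$. Applying it $k/2$ times and squaring proves Theorem 3.

For Theorem 4, let $R$ be the relaxed two-step map in the limit $\sigma\to0$. The singular value decomposition of $K$ splits $R$ orthogonally into scalars equal to $\nu$ and blocks

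$$\begin{bmatrix}\nu&-\omega s\\0&1\end{bmatrix}\begin{bmatrix}1&0\\\omega s&\nu\end{bmatrix},\qquad s^2\le\tau .$$

Such a block has determinant $\nu^2$ and trace $2\nu-\omega^2s^2$. Since $\omega^2\tau=4\nu$, both eigenvalues have modulus $\nu$. Its Schur form then gives $\|R^j\|\le C_\delta(j+1)\nu^j$.

Fix $\nu''\in(\nu,\nu')$. The norm $\sum_{j\ge0}(\nu'')^{-j}\|R^jw\|$ is equivalent to $\|w\|$ uniformly over instances, and $R$ has norm at most $\nu''$ in it. By (3), the two-step map has norm at most $\nu'$ for small $\sigma$. This proves the claim for even $k$. Odd $k$ follows because a single step is uniformly bounded. ∎

## B. Proof of Theorem 5

### B.1. Hard Instances

Any $H_1,\dots,H_N\succ0$ can be realized by stacking the matrices $(H_i/N)^{1/2}$ into $A$ and letting $S_i$ select the $i$-th block. The choice of $b$ then realizes any $x^*$ and any $\lambda^*\in\mathcal V^\perp$. We may therefore prescribe the initial errors.

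Choose unit vectors $a_1,\dots,a_N\in\mathbb R^2$ with sum zero. For $u,v>0$ and $0\le t\le\tau$, let

$$H_i=\begin{bmatrix}(1+t)u&\sqrt{tu/v}\;a_i^\top\\ \sqrt{tu/v}\;a_i&v^{-1}I_2\end{bmatrix}.\tag{6}$$

The stability constant is $\sqrt{t/(1+t)}\le\delta$. The instance lies in $\mathcal I(\delta,\kappa)$ whenever $(1+t)u$ and $1/v$ lie in $[1,\kappa]$.

The plane $\{(y_1,y_2a_i)_{i=1}^N:y\in\mathbb R^2\}$ is invariant under $\mathbf H$ and under averaging. On it, $P=u$, $Q=v$ and $K=\sqrt t$. Start from $(p,q)=(1,\sqrt t)$, so that $\mathcal G_0=(1+t)\Delta_0$. If $\Phi$ denotes the value of $p$ after $k$ steps, then $\Delta_k=\Phi^2\Delta_0$.

Put $\alpha_j=u/\rho_j$ and $\beta_j=v\rho_j$. Inverting the $2\times2$ matrix in (2) gives

$$T_{\rho_j}=\frac{I+\alpha_jT_0+\beta_jT_\infty}{1+\alpha_j+\beta_j+(1+t)uv}.\tag{7}$$

Independently for each $j$, draw a blank, the letter $0$, or the letter $\infty$, with probabilities proportional to $1,\alpha_j,\beta_j$. Let $\mathcal R$ be the number of maximal runs of zeros after deleting blanks. Define

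$$g(y)=\mathbb E\,y^{\mathcal R},\qquad U=\mathbb E\,\mathcal R\le k,\qquad V=\operatorname{Var}\mathcal R .$$

Applying the corresponding maps $I,T_0,T_\infty$ to $(1,\sqrt t)$ produces $p=(-t)^{\mathcal R}$. Expanding the product of the matrices (7) therefore gives

$$|\Phi|\ge e^{-(1+t)kuv}\,|g(-t)|.\tag{8}$$

**Lemma 7** (Real Roots). *There are at most $(k+1)/2$ numbers $\theta_l\in(0,1]$ such that $g(y)=\prod_l(1-\theta_l+\theta_ly)$. Consequently, $U=\sum_l\theta_l$ and $V=\sum_l\theta_l(1-\theta_l)$.*

*Proof.* Use the coordinates $(p,q/\sqrt t)$ and put $y=-t$. The polynomial $g$ is obtained from $(g,\tilde g)=(1,1)$ by the updates
$$(g,\tilde g)\leftarrow\big((1-\hat\alpha)g+\hat\alpha y\tilde g,\ \ \hat\beta g+(1-\hat\beta)\tilde g\big),$$
where $\hat\alpha,\hat\beta$ are the probabilities of the two letters at that step.

Let $\arg y\in(0,\pi)$. We claim that $g$ and $\tilde g$ stay nonzero and that $\zeta=g/\tilde g$ has argument in $[0,\arg y]$. After division by the old $\tilde g$, the new $g$ is a convex combination of $\zeta$ and $y$, and the new $\tilde g$ is a convex combination of $1$ and $\zeta$. Both are nonzero, with arguments in $[\arg\zeta,\arg y]$ and $[0,\arg\zeta]$ respectively. The claim follows by induction.

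Thus $g$ has only real roots. It has nonnegative coefficients, degree at most $(k+1)/2$, and $g(1)=1$, which gives the factorization. ∎

**Lemma 8** (Variance and Growth). *Along the curve $u=s\sqrt\kappa$, $v=s/\sqrt\kappa$, we have $V(s)\le sU'(s)+ks^2$.*

*Proof.* Put $r_j=\rho_j/\sqrt\kappa$ and $c_j=r_j+1/r_j$. Position $j$ is nonblank with probability $m_j=sc_j/(1+sc_j)$. Given that it is nonblank, its two letters have probabilities $1/(r_jc_j)$ and $r_j/c_j$, which do not depend on $s$.

Replacing a blank by a letter increases $\mathcal R$ by $0$ or $1$. Given all other positions, let $\phi_j$ be the probability that a nonblank draw at $j$ increases it. Then $\phi_j(1-\phi_j)$ equals $0$ or $c_j^{-2}$.

The mean $U$ is affine in each $m_j$, with slope $\mathbb E\phi_j$. As in Russo (1981), this gives $sU'=\sum_jm_j(1-m_j)\mathbb E\phi_j$. The Efron–Stein inequality (Steele, 1986) bounds the variance by the sum of the expected one-coordinate conditional variances. Hence

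$$V\le\sum_j\mathbb E\big[m_j\phi_j(1-m_j\phi_j)\big]=sU'+\sum_jm_j^2\,\mathbb E\big[\phi_j(1-\phi_j)\big]\le sU'+ks^2 .\qquad∎$$

### B.2. Parts (a) and (b)

We use the curve of Lemma 8 with $s\in[\kappa^{-1/2},1]$ and $t\le\min(\tau,2)$. Since $\kappa\ge9$, these instances lie in $\mathcal I(\delta,\kappa)$.

It suffices to find a probability distribution on $(s,t)$, independent of the schedule, under which $\mathbb E\Phi^2$ exceeds the claimed ratio by a fixed margin. Indeed, $\Phi$ is jointly continuous in $(s,t)$ and $(\rho_j)\in[0,\infty]^k$. By compactness, a finitely supported distribution approximates $\mathbb E\Phi^2$ uniformly over schedules. Take the direct sum of the corresponding blocks, with initial errors scaled so that the initial suboptimalities equal the weights. This single instance has $\Delta_k/\Delta_0=\mathbb E\Phi^2$ for every schedule, and $\mathcal G_0\le\chi\Delta_0$.

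*Part (a).* Take $t=\tau\le1$. Treating $\theta\le1/2$ and $\theta\ge1/2$ separately gives
$$|1-(1+\tau)\theta|\ge\tau-4\theta(1-\theta).$$
Now use (8), Lemma 7, and the inequality $\prod_l(1-y_l)_+\ge1-\sum_ly_l$ for $y_l\ge0$. We get
$$|\Phi|\ge\tau^{(k+1)/2}\big(1-4V/\tau-2ks^2\big).$$
Give $s$ the density $2/(s\log\kappa)$. Then $\mathbb Es^2\le1/\log\kappa$, and Lemma 8 gives $\mathbb EV\le3k/\log\kappa$. The bracket has mean at least $1-14k/(\tau\log\kappa)\ge3/4$. Hence $\mathbb E\Phi^2\ge\frac9{16}\tau^{k+1}$.

*Part (b).* Take $t$ uniform on $[1,1+\eta]$ and let $B=50\log(2/\eta)$. We claim that

$$\mathbb E_t\log|1-(1+t)\theta|\ge\tfrac\eta3\,\theta-B\,\theta(1-\theta),\qquad 0\le\theta\le1.\tag{9}$$

There are three cases.

- For $\theta\le1/6$, the left side is at least $\log(1-3\theta)\ge-6\theta$.
- For $\theta\ge5/6$, write $|1-(1+t)\theta|=t\,[1-(1+1/t)(1-\theta)]$. The left side is at least $\mathbb E\log t-4(1-\theta)$, and $\mathbb E\log t\ge\eta/3$.
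- Otherwise $\theta(1-\theta)\ge5/36$. For any $t_0$, the average of $\log|t-t_0|$ over an interval of length $\eta$ is at least $\log(\eta/(2e))$. The left side is therefore at least $\log(\eta/(12e))$.

Each of these bounds implies (9). Put $\gamma=\eta/(3B)=2\gamma_0$. Summing (9) over the $\theta_l$ and using (8) and Lemma 8, we obtain

$$\mathbb E_t\log|\Phi|\ge B(\gamma U-sU')-(B+3)ks^2 .$$

Give $s$ the density $s^{-\gamma-1}/Z$, where $Z=(\kappa^{\gamma_0}-1)/\gamma$. The first term integrates exactly:

$$\int s^{-\gamma-1}(\gamma U-sU')\,ds=-\big[s^{-\gamma}U\big]_{\kappa^{-1/2}}^{1}\ge-k .$$

Since $\int_0^1s^{1-\gamma}ds\le1$, it follows that
$$\mathbb E\log|\Phi|\ge-\frac{(2B+3)k}{Z}\ge-\frac{\eta k}{\kappa^{\gamma_0}-1}\ge-\frac14 .$$
Jensen's inequality gives $\mathbb E\Phi^2\ge e^{-1/2}>1/2$. ∎

### B.3. Part (c)

Fix $0<\gamma'<\gamma<1/2$. In this proof, $c$ and $C$ denote positive constants depending only on $\gamma$. Let $\kappa\ge\chi$, and suppose a schedule of length $k$ reaches accuracy $1/(16\chi)$.

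Call $(u,v)$ *admissible* if $u\ge1$, $v\ge1/\kappa$ and $uv\le1/\chi$. At such a point, (6) lies in $\mathcal I(\delta,\kappa)$ for all $t\in[0,\tau]$, so $|\Phi|\le1/4$. Put $y=1+\chi$.

*Step 1: convergence forces $g(y)$ to be large.* At an admissible point, $\log|g(1-s)|\le skuv$ for $0\le s\le\chi$. This is trivial for $s\le1$ and follows from (8) otherwise. Define
$$h(a)=a^\gamma\int_0^a\log|1-s|\,s^{-\gamma-1}\,ds .$$
This function is continuous and is $O(a)$ at zero. The integral over $(0,\infty)$ equals $(\pi/\gamma)\cot\pi\gamma>0$, a standard Mellin transform familiar from the $\cos\pi\rho$ theorem (Boas, 1954). Hence $h(a)\ge c\min(a,a^\gamma)-C\log(1+a)$ for all $a>0$. By Lemma 7,

$$c\chi^\gamma U-C\log g(y)\le\sum_lh(\chi\theta_l)=\chi^\gamma\int_0^\chi\log|g(1-s)|\,s^{-\gamma-1}ds\le2\chi kuv.\tag{10}$$

*Step 2: a large $g(y)$ forces a large mean at a nearby point.* For an interval $E$ of steps, let $\alpha_E=\min(1,\sum_E\alpha_j)$, and define $\beta_E$ likewise. Cut the schedule greedily into $J$ complete intervals, each ending as soon as $\alpha_E\beta_E\ge1/y$, and one remainder.

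Let $E$ be the remainder, or a complete interval without its last step. If $E$ is nonempty, then $y<1/(\alpha_E\beta_E)$. Its letter counts $n_0,n_\infty$ therefore satisfy

$$\mathbb E\,y^{\min(n_0,n_\infty)}\le\mathbb E\,\alpha_E^{-n_0}\beta_E^{-n_\infty}\le\prod_{j\in E}\big[1+\alpha_j(\alpha_E^{-1}-1)+\beta_j(\beta_E^{-1}-1)\big]\le e^2 .$$

With its last step restored, the interval contains at most $\min(n_0,n_\infty)+2$ runs of zeros. By independence,

$$g(y)\le(ey)^{2(J+1)}.\tag{11}$$

For some integer $0\le i\le\log_2y$, a number $J'\ge J/(1+\log_2y)$ of the complete intervals have $\alpha_E\in(2^{-i-1},2^{-i}]$. These also have $\beta_E\ge2^i/y$. Move to
$$u'=2^{i+1}u\ge u,\qquad v'=2^{-i}yv\ge v,\qquad\text{so that }u'v'=2y\,uv .$$
Each selected interval now has $\sum_E\alpha_j'\ge1$ and $\sum_E\beta_j'\ge1$. The probability that it contains no zero is at most $\big(1+\sum_E\alpha'_j/(1+\beta'_j)\big)^{-1}$, and $\alpha_j'/(1+\beta_j')\ge\alpha_j'-u'v'$. It thus contains a zero with probability at least $\frac12(1-|E|u'v')_+$. The same holds for $\infty$.

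Group the selected intervals into consecutive pairs. Each pair with a zero in its first interval and an $\infty$ in its second ends a distinct run. Hence $U(u',v')\ge\frac14(\lfloor J'/2\rfloor-ku'v')$. Together with (10) and (11), this gives

$$U(u',v')\ge\frac{c\chi^\gamma}{\log^2y}\,U(u,v)-1-C\chi kuv.\tag{12}$$

*Step 3: iteration.* Take $\delta$ so close to $1$ that the coefficient of $U(u,v)$ in (12) is at least $(2y)^{\gamma'}+3$. Suppose $k\le c_1\kappa^{\gamma'}$, where $c_1>0$ is small in terms of $\delta$ and $\gamma$. We propagate the bound

$$U(u,v)\ge\tfrac12(\kappa uv)^{\gamma'}.\tag{13}$$

It holds at $(1,1/\kappa)$, because (8) with $t=0$ gives $1-U\le g(0)\le e^{k/\kappa}/4\le1/2$.

If (13) holds at an admissible point, then $1\le2U$ and $kuv\le2c_1U$ there. For small $c_1$, (12) gives $U(u',v')\ge(2y)^{\gamma'}U(u,v)$, so (13) holds at $(u',v')$.

Continue until $uv>1/\chi$. Then $k\ge U\ge\frac12(\kappa/\chi)^{\gamma'}$, which is a contradiction for small $c_1$. ∎

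## C. Proof of Theorem 6

### C.1. Part (a)

By (3), we may use the penalty $\infty$. After such a step, $z$ is unchanged and $\mu_i=(H_i-H)e$. By (4), a following step with penalty $\rho$ multiplies $H^{1/2}e$ by $I-B_\rho$, where

$$B_\rho=H^{1/2}\Big(\frac1N\sum_i(H_i+\rho I)^{-1}\Big)H^{1/2}.$$

This is the DANE step. The matrices $B_\rho$ are symmetric and satisfy
$$0\preceq B_{2\rho}\preceq B_\rho\preceq2B_{2\rho},\qquad B_\rho\preceq\chi I,\qquad H(H+\rho I)^{-1}\preceq B_\rho\preceq H/\rho .$$
The middle bound is $P^{-1}\preceq\chi H^{-1}$, and the last lower bound is operator convexity of the inverse.

Let $W$ be a product of factors of the form $I-B_{\rho'}$. Each factor costs two iterations, and $W^\top$ is the reversed product. Call $W$ *$(\rho,\theta)$-good* if $W^\top W\preceq I-\theta B_\rho$. Recall that $\chi=2+\eta$.

*Extension. If $W$ is $(2\rho,\theta)$-good and $\eta\le\theta\le1/3$, then $W(I-B_{2\rho})$ is $(\rho,\theta-\eta)$-good.*

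Write $B=B_{2\rho}$ and $X=B_\rho-B$. Then $X\succeq0$, $X\preceq B$ and $X\preceq\chi I-B$. Split any vector as $x=x_1+x_2$ with $x_2=Bx/\chi$. We get
$$x^\top Xx\le2x_1^\top Bx_1+2x_2^\top(\chi I-B)x_2=\tfrac2\chi\,x^\top B(\chi I-B)x .$$
Since $\chi\ge2$, it follows that $B_\rho\preceq B((3+\eta)I-B)$. The claim is thereby reduced to the scalar inequality
$$(1-y)^2(1-\theta y)\le1-(\theta-\eta)\,y\,(3+\eta-y),\qquad0\le y\le2+\eta .$$
The right side minus the left side equals
$$y\big[\theta(2-y)^2+(2+\eta-y)(1-3\theta+\eta)+2\theta\eta\big]\ge0 .$$

*Doubling. If $W$ is $(\rho,1/6)$-good, then $W^\top W$ is $(\rho,2/9)$-good.*

Let $Y=I-W^\top W$, so that $B_\rho/6\preceq Y\preceq I$. Operator monotonicity of $y/(1+y)$ and $B_\rho\preceq3I$ give
$$I-(W^\top W)^2=2Y-Y^2\succeq2Y(I+Y)^{-1}\succeq2B_\rho(6I+B_\rho)^{-1}\succeq\tfrac29B_\rho .$$

Now let $m=\lceil\log_2\kappa\rceil$. Since $B_{2^m}\preceq I$, the single factor $I-B_{2^m}$ is $(2^m,2/9)$-good. Extend it $m$ times. Double after every $L=\lfloor1/(18\eta)\rfloor$ extensions, or never if $\eta=0$. The parameter $\theta$ then stays in $[1/6,2/9]$.

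The final product is $(1,1/6)$-good. Since $B_1\succeq I/2$, it multiplies $\Delta$ by at most $11/12$. Because $1/L\le36\eta$, it has at most $(m+1)2^{36\eta m}=O(\kappa^{36\eta}\log\kappa)$ factors. Repeating it $O(\log(1/\epsilon))$ times proves (a). ∎

### C.2. Part (b)

All constants in this proof depend only on $\delta$. Put $D=D_{\sqrt\kappa}$ and $G=DM$. Proposition 2 gives $\|G^{-1}\|\le C\sqrt\kappa$. We build short schedules that approximate $e^{-sG}$ for large $s$.

*Step 1: semigroup bounds.* We have
$$\zeta(\zeta I+G)^{-1}=I-(\zeta D^{-1}+M)^{-1}M .$$
For a complex unit vector $x$, the number $x^*(\zeta D^{-1}+M)x$ has the form $\zeta a+1+\mathrm iy$ with $a>0$ and $|y|\le\sqrt\tau$. Let $\phi=\frac12(\frac\pi2-\arctan\sqrt\tau)$. For $|\arg\zeta|\le\pi/2+\phi$, this number has modulus at least $\sin\phi$.

Hence $\|(\zeta I+G)^{-1}\|\le C/|\zeta|$ on that sector. The standard Cauchy integral estimate for analytic semigroups (Pazy, 1983, Section 2.5) gives

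$$\|G^je^{-sG}\|\le Cs^{-j},\qquad j=0,1,2,\quad s>0.\tag{14}$$

We measure errors in the norm
$$\|E\|_s=\max_{i,j\in\{0,1\}}\|(sG)^{-i}E(sG)^{-j}\|\ \ge\ \|E\| .$$

*Step 2: a constant penalty.* For integers $s\ge3$, we have the following form of the backward Euler estimate (cf. Le Roux, 1979):

$$\|T_{\sqrt\kappa}^{\,s}-e^{-sG}\|_s\le C/s.\tag{15}$$

To prove it, write $(I+G)^{-s}=\mathbb E\,e^{-\xi G}$ with $\xi\sim\mathrm{Gamma}(s,1)$. For $j=0,1,2$, the function $a\mapsto(sG)^{-j}e^{-aG}$ has second derivative of norm at most $C(s^{-2}+a^{-2})$, by (14). Taylor expansion about $s=\mathbb E\xi$ bounds the left side of (15) by
$$C\,\mathbb E\big[(\xi-s)^2(s^{-2}+\xi^{-2})\big]=C\Big(\frac1s+\frac{s+2}{(s-1)(s-2)}\Big).$$

*Step 3: a pair of long steps.* For $s\ge2$, choose $r>0$ with $r+1/r=s$, and let $L_s=T_{r\sqrt\kappa}\,T_{\sqrt\kappa/r}$. We claim that

$$\|L_s-e^{-sG}\|_s\le C.\tag{16}$$

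It suffices to show that both $L=L_s$ and $L=e^{-sG}$ satisfy
$$\|L\|\le C,\qquad \|G^{-1}(I-L)\|+\|(I-L)G^{-1}\|\le Cs,\qquad \|G^{-1}(L-I+sG)G^{-1}\|\le Cs^2 .$$
For the exponential, these follow from (14) and Taylor's formula.

For $L_s$, let $J=\operatorname{diag}(r^{-1}I,rI)$ and $\tilde J=M^{-1}JM$. Both have norm at most $Cs$, and $JG=G\tilde J$ because $J$ commutes with $D$. The first factor $T=(I+JG)^{-1}$ is bounded by (3) and satisfies
$$I-T=TJG=G\tilde JT,\qquad T=I-JG+G(\tilde JTJ)G .$$
The second factor $T'$ satisfies the same identities with $sI-J$ in place of $J$. The required bounds now follow from
$$I-TT'=(I-T)+(I-T')-(I-T)(I-T').$$

*Step 4: inserting the pair.* We claim that there are $\epsilon_0\in(0,1/4]$ and an integer $m\ge3$ such that, for all $s\ge2$,

$$\|W-e^{-sG}\|_s\le\epsilon_0\quad\Longrightarrow\quad\|W^{m-1}L_s-e^{-msG}\|_{ms}\le\epsilon_0.\tag{17}$$

Write the factors, from right to left, as $X+E_1,\dots,X+E_m$ with $X=e^{-sG}$. Let $\epsilon_j=\|E_j\|_s$ and expand the product. For a constant $C_0\ge1$, the term containing errors at positions $j_1<\dots<j_l$ has $\|\cdot\|_{ms}$-norm at most

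$$\frac{C_0}{j_1}\,\epsilon_{j_1}\,\frac{C_0}{(j_2-j_1)^2}\,\epsilon_{j_2}\cdots\frac{C_0}{(j_l-j_{l-1})^2}\,\epsilon_{j_l}\,\frac{C_0}{m+1-j_l}.\tag{18}$$

To check this, consider each power $X^a$ in the term.

- Between two errors, if $a\ge1$, write $X^a=(sG)^{-1}[(sG)^2X^a](sG)^{-1}$. The neighboring errors absorb the inverse factors, and the bracket has norm at most $C/a^2$.
- At an end carrying the weight $(msG)^{-1}$, the neighboring error absorbs $(sG)^{-1}$. What remains has norm at most $C/m$.
- At an unweighted end with $a\ge1$, write $X^a=(sG)^{-1}[sGX^a]$. The neighboring error absorbs the inverse, and the bracket has norm at most $C/a$.

In the remaining cases $a=0$, and there is nothing to estimate.

Enlarge $C_0$ so that $\epsilon_1\le C_0$, which (16) permits, and set $\epsilon_0=1/(4C_0)$. Let $a_j$ be the sum of the products (18) with $j_l=j$, omitting their last factor. Then $a_1\le C_0^2$, and for $j\ge2$,
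$$a_j\le\frac14\Big(\frac1j+\sum_{i<j}\frac{a_i}{(j-i)^2}\Big).$$
We also have
$$\sum_{i<j}\frac1{i(j-i)^2}=\frac1j\sum_{i<j}\Big(\frac1{i(j-i)}+\frac1{(j-i)^2}\Big)\le\frac3j .$$
By induction, $a_j\le C_0^2/j$. The total error is therefore at most
$$C_0^3\sum_{j=1}^m\frac1{j(m+1-j)}=O\Big(\frac{\log m}m\Big),$$
and (17) holds for a large enough $m$.

*Step 5: recursion.* By (15), there is an integer $s_0\ge3$ for which $W_0=T_{\sqrt\kappa}^{\,s_0}$ satisfies the hypothesis of (17) with $s=s_0$. Define
$$s_l=s_0m^l,\qquad W_{l+1}=W_l^{m-1}L_{s_l}.$$
By (14) and (17),
$$\|W_l\|\le\epsilon_0+\|G^{-1}\|\,\|Ge^{-s_lG}\|\le\tfrac14+C\sqrt\kappa/s_l .$$
Thus $\|W_l\|\le1/2$ at a level with $m^l=O(\sqrt\kappa)$.

The number of iterations in $W_l$ satisfies $k_{l+1}=(m-1)k_l+2$, so $k_l\le(s_0+2)(m-1)^l$. At the chosen level this is $O(\kappa^\gamma)$, with

$$\gamma=\frac{\log(m-1)}{2\log m}<\frac12 .$$

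Repeating $W_l$ a further $O(\log(\chi/\epsilon))$ times and using Proposition 2 gives $\Delta_k\le\mathcal G_k\le\epsilon\,\mathcal G_0$. ∎
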